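\documentclass{article}
\usepackage[a4paper, total={6.5in,8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bX}{\bm{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hb}{\hat{b}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\tRSS}{\widetilde{RSS}}
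\newcommand{\hRSS}{\widehat{RSS}}
\newcommand{\ep}{\varepsilon}

\title{An Elementary Consistency Proof for the Penalized Estimator\\ of the POT Second-order Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias corrections for the empirical stable tail dependence function often require an estimate of the Peaks-Over-Threshold (POT) second-order parameter. Zou (2022) proposed a penalized least squares estimator of this parameter and derived its uniform consistency from a functional central limit theorem and an argmax lemma. This paper gives a short, self-contained proof that uses neither. Its main tools are Doob's inequality and the mean value theorem. The proof needs no third-order condition and no differentiability, and it also yields a rate of convergence.
\end{abstract}

\section{Introduction}

When it rains it pours, and the stable tail dependence function of \citet{huang} measures how often it pours in several places at once. Consider i.i.d.\ random vectors $\bX_i=(X_i^{(1)},\dots,X_i^{(d)})$, $i=1,\dots,n$, with distribution function $F$ and continuous margins $F_1,\dots,F_d$. The variables $U_i^{(j)}=1-F_j(X_i^{(j)})$ are uniform on $(0,1)$. For $t>0$ and $\bx\in[0,\infty)^d$, put
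\[
L_t(\bx)=t\,\Prob\big(U_1^{(j)}\le x_j/t\ \text{for some}\ j\big).
\]
In terms of marginal quantiles, $L_t(\bx)=t[1-F(F_1^{\leftarrow}(1-x_1/t),\dots,F_d^{\leftarrow}(1-x_d/t))]$ once $t>\max_j x_j$. The stable tail dependence function $L$ is the limit of $L_t$, and the second-order condition describes how this limit is approached.

\begin{Assump}[First-order condition]\label{as:first}
As $t\to\infty$, $L_t$ converges to a function $L$, uniformly on bounded subsets of $[0,\infty)^d$.
\end{Assump}

\begin{Assump}[Second-order condition]\label{as:second}
For some positive function $\alpha$ tending to zero at infinity, some function $M\not\equiv0$, and every $S>0$,
\[
\omega_S(t):=\sup_{\bx\in[0,S]^d}\bigg|\frac{L_t(\bx)-L(\bx)}{\alpha(t)}-M(\bx)\bigg|\to0\qquad\text{as } t\to\infty.
\]
\end{Assump}

The POT second-order parameter is the number $\rho\le0$ such that $\alpha(ta)/\alpha(t)\to a^{\rho}$ for all $a>0$; see \citet[Remark 3]{fougeres}. Passing to the limit in the identity $L_t(a\bx)=aL_{t/a}(\bx)$, to first and then to second order, gives
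\begin{equation}\label{eq:hom}
L(a\bx)=aL(\bx),\qquad M(a\bx)=a^{1-\rho}M(\bx).
\end{equation}
Each $L_t$ is continuous, so $L$ and $M$ are continuous by locally uniform convergence.

Write $X_{1,n}^{(j)}\le\dots\le X_{n,n}^{(j)}$ for the ordered $j$-th coordinates, and set $X_{n+1,n}^{(j)}=\infty$. For real $k>0$ with $k\max_j x_j\le n$, the empirical version of $L$ is
\begin{equation}\label{eq:hatL}
\hL_k(\bx)=\frac1k\sum_{i=1}^n\ind\big\{X_i^{(j)}\ge X^{(j)}_{n-\lfloor kx_j\rfloor+1,n}\ \text{for some}\ j\big\}.
\end{equation}
Its leading bias term is $\alpha(n/k)M(\bx)$, which \citet{fougeres} and \citet{beirlant} remove with the help of an estimate of $\rho$. \citet{zou} estimates $\rho$ by a penalized regression of $\hL_i(\bx)$ on a power of $i$, adapting a block maxima estimator of \citet{zvb}. The main result there, Theorem 2.1, says that this estimator is consistent, uniformly in $\bx$.

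The proof in \citet{zou}, modeled on that of \citet[Proposition 3.11]{zvb}, is the only one we know. Its probabilistic half starts from the functional central limit theorem of \citet[Proposition 2]{fougeres}, transfers it to $\ell^\infty$, makes it uniform in the threshold, and controls the rounding of the threshold. Its statistical half solves for the two linear parameters, finds the limits of three weighted sums of squares and products, identifies the maximizer of a limiting squared correlation, and applies a uniform argmax lemma twice.

We replace both halves by direct inequalities. First, since the bias dominates the noise, only the size of the noise matters, and we bound it by a counting argument and Doob's inequality. Next, we compare the minimizer with the true parameter. The penalty costs only a constant factor, so the fitted curve is close to the true one. Finally, closeness at four separated points determines the exponent, by the mean value theorem. No weak convergence, entropy bound or limiting objective function is involved.

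Section \ref{sect:prelim} states the bound on the noise, and Section \ref{sect:pen} recalls the estimator and states the theorem. Remarks in these sections give the sources of the ideas. The proofs are in the Appendix.

\section{Methodology}

\subsection{Preliminaries}\label{sect:prelim}

Our only probabilistic input is the following bound. It is centered at $L_{n/k}$ and holds for every $F$ with continuous margins.

\begin{Prop}[{cf.\ \citealp[Theorem 6]{goix}}]\label{prop:noise}
For all $k,S>0$ with $kS\le n$,
\[
\Exp\sup_{\bx\in[0,S]^d}\big|\hL_k(\bx)-L_{n/k}(\bx)\big|\le 2(d+1)(2^d+1)\sqrt{\frac{dS}{k}}+\frac dk .
\]
\end{Prop}

\begin{Remark}
The order $k^{-1/2}$ is known. \citet{goix} obtain it without smoothness and with a better dependence on $d$, from a Vapnik--Chervonenkis type inequality and bounds on uniform order statistics. Their statement is centered at $L$ and carries a bias term. The consequence we need, that $(\hL_k-L)/\alpha(n/k)\to M$ uniformly in probability, is \citet[Proposition 1]{fougeres} when $L$ has continuous partial derivatives. Finer expansions are given by \citet{bucher}. We use none of these results.
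\end{Remark}

\begin{Remark}
The proof of Proposition \ref{prop:noise} combines three classical devices, all carried out in full in the Appendix. The effect of ranking is bounded by marginal errors, as is customary for empirical copulas. The remaining sum is symmetrized, as in \citet[Lemma 2.3.1]{vdvw}. Doob's inequality is then applied one coordinate at a time, as in \citet{wichura} and \citet{cairoli}.
\end{Remark}

The next condition makes this noise negligible relative to the bias. Our $k$ is the sequence called $k^{(\rho)}$ in \citet{zou}.

\begin{Assump}[Speed of $k$]\label{as:k}
The positive real numbers $k=k_n$ satisfy $k\to\infty$, $k/n\to0$, and $\sqrt k\,\alpha(n/k)\to\infty$.
\end{Assump}

\subsection{Penalized estimator of $\rho$}\label{sect:pen}

The estimator fits the approximate relation $\hL_i(\bx)\approx L(\bx)+\alpha(n/k)M(\bx)(i/k)^{-\rho}$ over a range of $i$.

\begin{Def}[\citealp{zou}]
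Fix $A=[a_\wedge,a_\vee]$ with $0<a_\wedge<a_\vee<\infty$, constants $K'<K''<0$ and $\eta\ge0$, and weights $w_{n,i}$ indexed by $J_n=\{\lfloor ka\rfloor:a\in A\}$. For $\theta=(b_0,b_1,r)$ in $\Theta=\bbR^2\times[K',K'']$, put
\begin{align*}
\tRSS(\theta;\bx)&=\sum_{i\in J_n}w_{n,i}\big[\hL_i(\bx)-b_0-b_1(i/k)^{-r}\big]^2,\\
\hRSS_\eta(\theta;\bx)&=\tRSS(\theta;\bx)+\frac{\eta}{|r|}\min_{\theta'\in\Theta}\tRSS(\theta';\bx).
\end{align*}
Then $\hrho^{\mathrm{pen}}(\bx)$ is the last coordinate of a minimizer of $\hRSS_\eta(\cdot\,;\bx)$ over $\Theta$.
\end{Def}

\begin{Assump}[Weights]\label{as:w}
The weights sum to one, and $kw_{n,\lfloor ka\rfloor}\to f(a)$ uniformly in $a\in A$, where $f$ is positive and continuous on $A$.
\end{Assump}

For large $n$ the minima are attained, since the least squares solution for $(b_0,b_1)$ is continuous in $r\in[K',K'']$. The results below hold for any choice of minimizers. The proof bounds the error by a measurable variable, so they hold in outer probability if the error itself is not measurable.

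\begin{Theo}[Uniform consistency of $\hrho^{\mathrm{pen}}$]\label{theo:main}
Let Assumptions \ref{as:first}, \ref{as:second}, \ref{as:k}, and \ref{as:w} hold, with $\rho\in[K',K'']$. Fix $\eta\ge0$, $T>0$, and a compact set $\cX\subset\{\bx\in[0,T]^d:M(\bx)\ne0\}$. Then, with $S=a_\vee T$,
\[
\sup_{\bx\in\cX}\big|\hrho^{\mathrm{pen}}(\bx)-\rho\big|
=O_{\Prob}\bigg(\frac{1}{\sqrt k\,\alpha(n/k)}+\omega_S(n/k)\bigg)=o_{\Prob}(1).
\]
\end{Theo}

\begin{Coro}[Consistency of the aggregated estimator]\label{coro:agg}
In the setting of Theorem \ref{theo:main}, the average of $\hrho^{\mathrm{pen}}(\bx)$ over a nonempty finite set $\cX_\rho\subset\cX$ converges to $\rho$ in probability, with the same bound on the rate.
\end{Coro}

\begin{Remark}
These statements contain Theorem 2.1 and Corollary 2.1 of \citet{zou}. That paper assumes in addition that $L$ has continuous partial derivatives, that $M$ is differentiable, and that a third-order condition holds with a continuous limit and a rate $\beta$ of negative index satisfying $\sqrt k\,\alpha(n/k)\beta(n/k)\to0$. In that case $\omega_S(t)=O(\beta(t))$, and the rate in Theorem \ref{theo:main} reduces to $1/(\sqrt k\,\alpha(n/k))$.
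\end{Remark}

\begin{Remark}
Comparing a minimizer with the true parameter is the usual ``basic inequality'' of least squares theory; see \citet{vdg}. The four-point step is a quantitative form of the classical argument, by Rolle's theorem, that distinct powers form a Chebyshev system; see \citet{karlin}. It removes the intercept by a difference and the slope by a ratio, an idea that also underlies the estimator of $\rho$ in \citet{fougeres}.
\end{Remark}

\appendix
\section{Technical Proofs}

Below, $\ep_1,\ep_2,\dots$ are independent fair random signs, independent of the data. We use Doob's inequality: a nonnegative submartingale $Y_0,\dots,Y_N$ satisfies $\Exp\max_mY_m^2\le4\,\Exp Y_N^2$.

\begin{Lemma}\label{lem:doob}
For fixed points $\bu_1,\dots,\bu_N\in\bbR^d$,
\[
\Exp\max_{\bx\in\bbR^d}\bigg|\sum_{i=1}^N\ep_i\prod_{j=1}^d\ind\{u_i^{(j)}>x_j\}\bigg|^2\le4^dN.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:doob}]
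We use induction on $d$. For $d=0$ the product is empty and the left side equals $N$. For $d\ge1$, label the points so that $u_1^{(d)}\ge\dots\ge u_N^{(d)}$. The set $\{i:u_i^{(d)}>x_d\}$ is then an initial segment, so every sum in the statement has absolute value at most $\max_{0\le m\le N}Y_m$, where
\[
Y_m=\max_{x_1,\dots,x_{d-1}}\bigg|\sum_{i=1}^m\ep_i\prod_{j=1}^{d-1}\ind\{u_i^{(j)}>x_j\}\bigg|.
\]
As a maximum of the absolute values of finitely many martingales in the filtration of the signs, $(Y_m)$ is a submartingale. Doob's inequality and the induction hypothesis give $\Exp\max_mY_m^2\le4\,\Exp Y_N^2\le4^dN$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Almost surely, no coordinate has ties and all $U_i^{(j)}$ are positive. All suprema are over $\bx\in[0,S]^d$, and they are measurable by right-continuity. Put
\[
g_i(\bx)=\ind\{U_i^{(j)}\le kx_j/n\ \text{for some}\ j\},\qquad V(\bx)=\sum_{i=1}^ng_i(\bx),\qquad D=\sup|V-\Exp V|.
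\]
Then $\Exp V=kL_{n/k}$. In particular $\Exp V(x_j\be_j)=kx_j$, where $\be_j$ is the $j$-th unit vector.

We first remove the ranks. Fix $\bx$, let $R_j$ be the set of indices of the $\lfloor kx_j\rfloor$ largest observations in coordinate $j$, and let $Q_j=\{i:U_i^{(j)}\le kx_j/n\}$. Thus $k\hL_k(\bx)=|\bigcup_jR_j|$ and $V(\bx)=|\bigcup_jQ_j|$. The set $Q_j$ indexes the $V(x_j\be_j)$ largest observations in coordinate $j$, so one of $R_j$ and $Q_j$ contains the other. Hence
\[
|k\hL_k(\bx)-V(\bx)|\le\sum_{j=1}^d|R_j\triangle Q_j|=\sum_{j=1}^d\big|\lfloor kx_j\rfloor-V(x_j\be_j)\big|\le d(1+D),
\]
and therefore
\begin{equation}\label{eq:ranks}
k\sup|\hL_k-L_{n/k}|\le(d+1)D+d.
\end{equation}

To bound $\Exp D$, let $g_i'$ be computed from an independent copy of the sample. By Jensen's inequality and the symmetry of the independent differences $g_i-g_i'$,
\[
\Exp D\le\Exp\sup\Big|\sum_i(g_i-g_i')\Big|=\Exp\sup\Big|\sum_i\ep_i(g_i-g_i')\Big|\le2\,\Exp\sup\Big|\sum_i\ep_ig_i\Big|.
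\]
Only indices in $I=\{i:g_i(S,\dots,S)=1\}$ contribute to the last sum, so
\[
\sum_{i=1}^n\ep_ig_i(\bx)=\sum_{i\in I}\ep_i-\sum_{i\in I}\ep_i\prod_{j=1}^d\ind\{U_i^{(j)}>kx_j/n\}.
\]
Given the data, the two sums on the right have expected maximal absolute values at most $\sqrt{|I|}$ and $2^d\sqrt{|I|}$, by Lemma \ref{lem:doob}. Since $\Exp|I|\le dSk$, we get $\Exp D\le2(1+2^d)\sqrt{dSk}$. Inserting this in \eqref{eq:ranks} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Write $\alpha_n=\alpha(n/k)$, $a_i=i/k$, $\ell=(a_\vee-a_\wedge)/7$, and $c=\frac12\min_Af$. Take $n$ so large that $kS\le n$, $k\ell\ge2$, and every $i\in J_n$ has $a_i\ge a_\wedge/2$ and $w_{n,i}\ge c/k$. Since $M$ is continuous, $\min_{\cX}|M|>0$, and we may define
\[
\delta_n=\frac{2}{a_\wedge\min_{\cX}|M|}\ \sup_{[0,S]^d}\bigg|\frac{\hL_k-L}{\alpha_n}-M\bigg|.
\]
By Proposition \ref{prop:noise} and Assumptions \ref{as:second} and \ref{as:k},
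\begin{equation}\label{eq:delta}
\delta_n=O_{\Prob}\big(1/(\sqrt k\,\alpha_n)+\omega_S(n/k)\big)=o_{\Prob}(1).
\end{equation}
The rest of the argument is deterministic. Fix $\bx\in\cX$, let $\hat\theta=(\hb_0,\hb_1,\hrho)$ minimize $\hRSS_\eta(\cdot\,;\bx)$, and put $B=\alpha_nM(\bx)$ and $\theta_0=(L(\bx),B,\rho)\in\Theta$.

\emph{The fitted curve is close to the true one.}
By \eqref{eq:hatL}, $\hL_i(\bx)=a_i^{-1}\hL_k(a_i\bx)$ exactly, and $a_i\bx\in[0,S]^d$ for $i\in J_n$. So by \eqref{eq:hom}, the residuals at $\theta_0$ satisfy
\[
\big|\hL_i(\bx)-L(\bx)-Ba_i^{-\rho}\big|=a_i^{-1}\big|(\hL_k-L-\alpha_nM)(a_i\bx)\big|\le|B|\delta_n .
\]
Thus $\tRSS(\theta_0;\bx)\le B^2\delta_n^2$. The penalty is nonnegative and the minimum inside it is at most $\tRSS(\theta_0;\bx)$, whence
\[
\tRSS(\hat\theta;\bx)\le\hRSS_\eta(\hat\theta;\bx)\le\hRSS_\eta(\theta_0;\bx)\le(1+\eta/|\rho|)B^2\delta_n^2.
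\]
The $i$-th residuals at $\theta_0$ and at $\hat\theta$ differ by $Bh(a_i)$, where
\[
h(a)=\frac{\hb_0-L(\bx)+\hb_1a^{-\hrho}}{B}-a^{-\rho}.
\]
Using $(u-v)^2\le2u^2+2v^2$, we obtain
\begin{equation}\label{eq:close}
\sum_{i\in J_n}w_{n,i}h(a_i)^2\le(4+2\eta/|\rho|)\,\delta_n^2.
\end{equation}

\emph{Four points determine the exponent.}
Cut $A$ into seven intervals of length $\ell$. Each contains at least $k\ell-1\ge k\ell/2$ of the points $a_i$, $i\in J_n$, and these have total weight at least $c\ell/2$. By \eqref{eq:close}, each interval therefore contains a point where $|h|\le C_1\delta_n$, with $C_1=\sqrt{(8+4\eta/|\rho|)/(c\ell)}$. Choose such points $t_1<t_2<t_3<t_4$ in the first, third, fifth, and seventh intervals, so that they are at least $\ell$ apart. The mean value theorem gives $\xi_1\in(t_1,t_2)$ and $\xi_2\in(t_3,t_4)$ with $|h'(\xi_m)|\le2C_1\delta_n/\ell$ for $m=1,2$. Now
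\[
\rho^{-1}a^{\rho+1}h'(a)=1-\lambda a^{\rho-\hrho},\qquad\text{where }\lambda=\frac{\hb_1\hrho}{B\rho}.
\]
Hence, with $C_2=2C_1\max_{a\in A}a^{\rho+1}/(\ell|\rho|)$,
\[
\big|1-\lambda\xi_m^{\rho-\hrho}\big|\le C_2\delta_n,\qquad m=1,2.
\]
If $C_2\delta_n\le1/2$, both numbers $\lambda\xi_m^{\rho-\hrho}$ are positive and their logarithms have absolute value at most $2C_2\delta_n$. Subtracting the logarithms gives $|\hrho-\rho|\log(\xi_2/\xi_1)\le4C_2\delta_n$, while $\log(\xi_2/\xi_1)\ge(\xi_2-\xi_1)/\xi_2\ge\ell/a_\vee$. As $C_2$ and $\delta_n$ do not depend on $\bx$,
\[
\sup_{\bx\in\cX}\big|\hrho^{\mathrm{pen}}(\bx)-\rho\big|\le\frac{4C_2a_\vee}{\ell}\,\delta_n\qquad\text{whenever }C_2\delta_n\le\tfrac12 .
\]
Together with \eqref{eq:delta}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:agg}]
The error of the average is at most the supremum in Theorem \ref{theo:main}.
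\end{proof}

\end{document}
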